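\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{k-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Structure of Local Optima\\
in Sparse Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In short-and-sparse blind deconvolution, a short kernel must be estimated from
its convolution with an unknown sparse signal. Zhang, Kuo and Wright proved
that, in an explicit region of the sphere, each local minimum of a
preconditioned $\ell^4$ objective approximates a preconditioned shift truncation
of the kernel. This paper gives a short, self-contained proof of their theorem.
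It shows that (i) the geometry follows from the Cauchy--Schwarz inequality and
one second derivative, with no classification of stationary points, and (ii) the
passage to finite samples needs only one concentration lemma for empirical
moments, with no gradients or Hessians. The argument also gives a larger region,
a smaller sample size and a smaller failure probability.
\end{abstract}

\section{Introduction}

Many signals consist of one short pattern repeated at a few unknown locations.
Such a signal is a cyclic convolution $y=a_0\circledast x_0$ of a kernel
$a_0\in\R^k$ with a sparse vector $x_0\in\R^m$. Shifting the two factors in
opposite directions does not change $y$, so a search over kernels of length $k$
can be expected to find shifted and truncated copies of $a_0$.

Zhang, Kuo and Wright \cite{ZKW} made this precise for an $\ell^4$ objective on
the sphere. For large $m$, their problem amounts to maximizing $\|\zeta\|_4^4$
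over unit vectors $q$, where $\zeta_i=\ip{a_i}{q}$ and the $a_i$ are the
preconditioned shift truncations. Their proof locates each $\zeta_i$ at a
stationary point by solving a perturbed cubic equation. It then treats
separately the cases of zero, one and several large entries. This classification
is carried over to finite $m$ by two separate concentration analyses, one for
the Riemannian gradient and one for the Riemannian Hessian.

The present proof rests on an inequality that holds at \emph{every} point of the
sphere. If $\mu$ is the coherence of the $a_i$, then
\begin{equation}\label{eq:key}
\max_l\ \|a_l\|_2^2\,\zeta_l^2\ \ge\ \|\zeta\|_4^4-\mu .
\end{equation}
The quantity on the left is exactly what $a_l$ contributes to the second
derivative in its own direction. Inserting \eqref{eq:key} into the second order
optimality condition bounds the angle between $q$ and $a_l$ in one line. That
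line tolerates any small quartic perturbation of the objective, so the rest of
the proof only has to bound the norm of one error tensor.

\subsection{Related Works}

The formulation and the theorem are due to \cite{ZKW}. The closest later work is
by Qu, Zhai, Li, Zhang and Zhu \cite{QZLZZ}, who extend the analysis to
overcomplete and convolutional dictionary learning. They retain the
classification of critical points and the separate concentration of gradient and
Hessian. For the related problem of tensor decomposition, Ge and Ma \cite{GM}
treat random components, and Sanjabi et al.\ \cite{SBRL} treat unit components
whose coherence is small compared with the reciprocal of their number. Neither
setting covers the vectors $a_i$ considered here.

Testing curvature along one component is a known idea. It is used in
\cite{QZLZZ} for unit norm tight frames of small redundancy. Kileel, Klock and
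Pereira \cite[Proposition 3]{KKP} state the analogue of our optimality condition
\eqref{eq:opt} for a different objective. On the orthogonal group, Jin
\cite{Jin} builds an ascent direction from a largest entry. The proof of
\eqref{eq:key} is the classical Gram matrix expansion behind Bessel-type
inequalities for nearly orthogonal vectors. Our contribution is to select the
component by \eqref{eq:key}, which lets a single test prove the whole geometric
statement, for columns of arbitrary lengths and in the presence of noise.

Truncation, disjoint windows and nets are standard tools, and all three appear
in \cite{ZKW}. We use them once, on a scalar average, and we handle dependence
by Hoeffding's averaging argument \cite[Section 5]{Hoe}. Sharp bounds for moment
tensors of independent samples are available \cite{ACS}, but are not needed.

\subsection{Assumptions and Notations}

As in \cite{ZKW}, we take $\|a_0\|_2=1$, and the entries of $x_0$ are i.i.d.\
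$\mathrm{BG}(\theta)$: each is a product of independent $\mathrm{Ber}(\theta)$
and $\mathcal N(0,1)$ variables. We assume $0<\theta<1$ and $k\ge2$, the case
$k=1$ being trivial. Positions in a signal are read modulo $m$. For a matrix,
$\|\cdot\|_2$ is the operator norm. For a $d$-linear form $T$ on $\R^k$, we set
\[
\|T\|=\max_{u_1,\dots,u_d\in\Sph}|T(u_1,\dots,u_d)| ,
\]
and $z^{\otimes d}$ denotes the form $\prod_{j=1}^d\ip{z}{u_j}$.

Apart from elementary inequalities, two textbook facts are used. First, if
$0\prec M\preceq M'$, then $(M')^{-1/2}\preceq M^{-1/2}$
\cite[Chapter V]{Bha}. Second, $\Sph$ contains an $\varepsilon$-net with at
most $(1+2/\varepsilon)^k$ points \cite[Corollary 4.2.13]{Ver}.

\section{Problem Formulation and Main Results}

\subsection{The Preconditioned Objective}

For $1\le i\le m$, consider the windows
\[
y_i=\big(y(i),\dots,y(i+k-1)\big)^T,\qquad
x_i=\big(x_0(i-k+1),\dots,x_0(i+k-1)\big)^T .
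\]
They satisfy $y_i=A_0x_i$, where $A_0\in\R^{k\times(2k-1)}$ has entries
$A_0(r,j)=a_0(k+r-j)$ and $a_0$ is extended by zero. With $Y=[y_1,\dots,y_m]$,
the problem is
\begin{equation}
\min_{q\in\Sph}\ \psi(q)=-\frac1{4m}\big\|Y^T(YY^T)^{-1/2}q\big\|_4^4 .
\end{equation}
Let $\sigma_{\min}>0$ and $\kappa$ be the least singular value and the condition
number of $A_0$. The rows of $A_0$ are unit vectors, so $\sigma_{\min}\le1$. The
preconditioned shift truncations and their coherence are given by
\[
A=(A_0A_0^T)^{-1/2}A_0=[a_1,\dots,a_{2k-1}],\qquad
\mu=\max_{i\ne j}|\ip{a_i}{a_j}| .
\]
Since $AA^T=I$, we have $\|A\|_2=1$ and $\mu\le1$, and every $q\in\Sph$ satisfies
\begin{equation}\label{eq:parseval}
\|A^Tq\|_2=1,\qquad (2k)^{-1}\le\|A^Tq\|_4^4\le1 .
\end{equation}
Negative powers of $\mu$ are read as $+\infty$ when $\mu=0$.

\subsection{Structured Local Minima}

\begin{definition}[\cite{ZKW}]
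For $C_\star>0$, let
$\hat{\mathcal R}_{C_\star}=\{q\in\Sph:\|A^Tq\|_4^6\ge C_\star\mu\kappa^2\}$.
\end{definition}

The main theorem of \cite{ZKW} appears in its Section 2 and again in its
Appendix B, with different sample sizes. The following statement contains both
versions.

\begin{theorem}[Main Result of \cite{ZKW}]\label{thm:main}
Fix $C_\star\ge10$ and let $c_\star=1/C_\star$. There is a constant $C$ with the
following property. Suppose that $\theta\ge\log k/k$ and that at least one of
\begin{align}
m&\ge C\,\frac{\min\{\mu^{-4/3},\kappa^2k^2\}}{(1-\theta)^2\sigma_{\min}^2}\,
\kappa^8k^4\log^3\Big(\frac{\kappa k}{(1-\theta)\sigma_{\min}}\Big),
\label{eq:m1}\\
m&\ge C\,\frac{\min\{(2C_\star\mu)^{-1},\kappa^2k^2\}}
{(1-\theta)^2\sigma_{\min}^2}\,\kappa^8k^4\log^3(\kappa k)\label{eq:m2}
\end{align}
holds. Then, with probability at least $1-e^{-8\theta k}\ge1-k^{-8}$, every
local minimum $\bar q$ of $\psi$ that lies in $\hat{\mathcal R}_{2C_\star}$
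satisfies
\[
\frac{|\ip{\bar q}{a_l}|}{\|a_l\|_2}\ \ge\ 1-c_\star\kappa^{-2}
\]
for some nonzero column $a_l$ of $A$.
\end{theorem}

The failure probability in \cite{ZKW} is a sum that includes $2e^{-\theta k}$,
so the one above is smaller. The constant $C$ depends only on $C_\star$. It is
of order $C_\star^2$ here, whereas \cite[Appendix E]{ZKW} requires order at
least $C_\star^4$. We derive Theorem~\ref{thm:main} by substituting parameters
into a stronger result, which applies on the whole sphere.

\begin{theorem}\label{thm:strong}
There is an absolute constant $C_0$ with the following property. Suppose that
$\theta\ge\log k/k$, $0<\eta\le1$ and
\[
m\ \ge\ C_0\,\frac{\kappa^2k^3}{(1-\theta)^2\eta^2}.
\]
Then, with probability at least $1-e^{-8\theta k}$, the matrix $YY^T$ is
invertible, and for every local minimum $\bar q$ of $\psi$ on $\Sph$ there is a
nonzero column $a_l$ with
\begin{equation}\label{eq:strong}
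1-\frac{\ip{\bar q}{a_l}^2}{\|a_l\|_2^2}\ \le\
\frac{\frac32\mu+\eta}{\|A^T\bar q\|_4^4}.
\end{equation}
\end{theorem}

\section{Asymptotic Function Landscape}

This section is deterministic. It studies the limiting objective
$\|A^Tq\|_4^4$, together with its quartic perturbations.

\subsection{Choosing a Column}

\begin{lemma}\label{lem:column}
Let $q\in\Sph$, $\zeta=A^Tq$ and $\lambda=\|\zeta\|_4^4$. Then
$b=\max_i\|a_i\|_2^2\zeta_i^2$ satisfies $b>0$ and $b\ge\lambda-\mu$.
\end{lemma}

\begin{proof}
Some $\zeta_i=\ip{a_i}{q}$ is nonzero, so $b>0$ and $\lambda>0$. As
$\lambda=\ip{q}{\sum_i\zeta_i^3a_i}$, we have
\[
\lambda^2\le\Big\|\sum_i\zeta_i^3a_i\Big\|_2^2
\le\sum_i\|a_i\|_2^2\zeta_i^6+\mu\Big(\sum_i|\zeta_i|^3\Big)^2
\le b\lambda+\mu\lambda .
\]
The last step uses
$(\sum_i|\zeta_i|^3)^2\le\|\zeta\|_2^2\|\zeta\|_4^4=\lambda$. Divide by
$\lambda$.
\end{proof}

\subsection{Local Optima}

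\begin{lemma}\label{lem:geometry}
Let $\Delta$ be a symmetric $4$-linear form, and let $q$ be a local maximum of
$v\mapsto\|A^Tv\|_4^4+\Delta(v,v,v,v)$ on $\Sph$. Then some nonzero column $a_l$
satisfies
\[
1-\frac{\ip{q}{a_l}^2}{\|a_l\|_2^2}\ \le\
\frac{\frac32\mu+3\|\Delta\|}{\|A^Tq\|_4^4}.
\]
\end{lemma}

\begin{proof}
Put $T=\sum_ia_i^{\otimes4}+\Delta$ and $\Lambda=T(q,q,q,q)$. For a unit vector
$w\perp q$, the objective at $q\cos t+w\sin t$ equals
\[
\Lambda+4t\,T(q,q,q,w)+2t^2\big(3T(q,q,w,w)-\Lambda\big)+O(t^3).
\]
Hence $T(q,q,q,w)=0$ and $3T(q,q,w,w)\le\Lambda$. Writing a unit vector $u$ as
$\rho q+\sqrt{1-\rho^2}\,w$, with $\rho=\ip{q}{u}$, we obtain
\begin{equation}\label{eq:opt}
3T(q,q,u,u)\le3\rho^2\Lambda+(1-\rho^2)\Lambda=(1+2\rho^2)\Lambda .
\end{equation}
Let $l$ attain the maximum in Lemma~\ref{lem:column}, and take
$u=a_l/\|a_l\|_2$. Keeping only the term $i=l$ gives
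$\sum_i\zeta_i^2\ip{a_i}{u}^2\ge b\ge\lambda-\mu$. Since
$\Lambda\le\lambda+\|\Delta\|$, it follows that
\[
3\big(\lambda-\mu-\|\Delta\|\big)\ \le\ 3T(q,q,u,u)\ \le\
(1+2\rho^2)\lambda+3\|\Delta\| .
\]
This rearranges to $2\lambda(1-\rho^2)\le3\mu+6\|\Delta\|$.
\end{proof}

\section{Large Sample Concentration}

It remains to write $\psi$ in the form required by Lemma~\ref{lem:geometry}.
Define
\[
z_i=Ax_i,\qquad S_d=\frac1{\theta m}\sum_{i=1}^m z_i^{\otimes d}
\quad(d=2,4),
\]
and identify $S_2$ with a symmetric matrix. Fix $u\in\Sph$, and let
$\omega_1,\dots,\omega_{2k-1}$ be the Bernoulli factors in the window $x_i$.
Conditioning on them shows that
\begin{equation}\label{eq:mixture}
\ip{z_i}{u}\ \text{has the law of}\ \nu g,\qquad
\nu^2=\sum_j\omega_j\ip{a_j}{u}^2\in[0,1],
\end{equation}
where $g\sim\mathcal N(0,1)$ is independent of $\nu$. The variable $\nu^2$ has
mean $\theta$ and variance $\theta(1-\theta)\|A^Tu\|_4^4$. Therefore
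\begin{equation}\label{eq:mean}
\E S_2=I,\qquad \E S_4(u,u,u,u)=3(1-\theta)\|A^Tu\|_4^4+3\theta\le3,
\end{equation}
and H\"older's inequality gives $\|\E S_4\|\le3$.

The first lemma below converts a bound on the moments into the desired form of
$\psi$. The second supplies that bound.

\begin{lemma}[Preconditioning]\label{lem:precond}
Suppose that $\|S_d-\E S_d\|\le\delta\le1/(10\kappa)$ for $d=2,4$. Then $YY^T$
is invertible, and there is a symmetric $4$-linear form $\Delta$ with
$\|\Delta\|\le6\kappa\delta/(1-\theta)$ such that, for all $q\in\Sph$,
\begin{equation}\label{eq:form}
\psi(q)=-\frac{3(1-\theta)}{4\theta m^2}
\Big(\|A^Tq\|_4^4+\Delta(q,q,q,q)\Big)-\frac3{4m^2}.
\end{equation}
\end{lemma}

\begin{lemma}[Concentration of Moments]\label{lem:moments}
There is an absolute constant $C_1$ such that, if $\theta\ge\log k/k$,
$0<\delta\le1$ and $m\ge C_1k^3/\delta^2$, then
\[
\Prob\big[\|S_d-\E S_d\|>\delta\big]\le e^{-9\theta k}\qquad(d=2,4).
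\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:precond} and~\ref{app:moments}.
Appendix~\ref{app:main} combines them with Lemma~\ref{lem:geometry}.

\section{Discussions}

\paragraph{Size of the Region.}
For accuracy $\varepsilon=c_\star\kappa^{-2}$, Theorem~\ref{thm:main} requires
$\|A^Tq\|_4^4\ge(2\mu/\varepsilon)^{2/3}$. With $\eta$ small enough,
Theorem~\ref{thm:strong} requires only $\|A^Tq\|_4^4\ge2\mu/\varepsilon$. It
gives no information about points where $\|A^Tq\|_4^4\le\frac32\mu$.

\paragraph{Sample Complexity.}
For fixed $C_\star$, the proof shows that
$m\gtrsim(1-\theta)^{-2}\min\{\mu^{-4/3},k^2\}\,\kappa^6k^3$ suffices in
Theorem~\ref{thm:main}; see \eqref{eq:enough}. This improves on \eqref{eq:m1} by
a factor of order at least $\kappa^2\sigma_{\min}^{-2}k\log^3k$.

\paragraph{Saddle Points and Algorithms.}
Lemma~\ref{lem:geometry} uses only the first and second order necessary
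conditions. So, on the same event, any stationary point of $\psi$ that violates
\eqref{eq:strong} for all nonzero columns has a direction of strictly negative
curvature. The initialization guarantee in \cite{ZKW} is a separate result and
is not reproved here.

\appendix
\section*{Appendix}

\section{Proof of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take $\delta=(1-\theta)\eta/(18\kappa)$ and $C_0=18^2C_1$. By
Lemma~\ref{lem:moments}, the hypothesis of Lemma~\ref{lem:precond} fails with
probability at most $2e^{-9\theta k}\le e^{-8\theta k}$. When it holds, we have
\eqref{eq:form} with $3\|\Delta\|\le\eta$. A local minimum of $\psi$ is then a
local maximum of the function in Lemma~\ref{lem:geometry}, which gives
\eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\varepsilon=c_\star\kappa^{-2},\qquad
\lambda_0=\max\{(2C_\star\mu)^{2/3},(2k)^{-1}\},\qquad
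\eta=\varepsilon\lambda_0/4 .
\]
On $\hat{\mathcal R}_{2C_\star}$, the value $\lambda=\|A^Tq\|_4^4$ satisfies
$\lambda_0\le\lambda\le1$ and $\lambda\ge\lambda^{3/2}\ge2\mu/\varepsilon$, by
the definition and \eqref{eq:parseval}. We may assume the region is nonempty, so
$\eta\le1$. On the region, the right side of \eqref{eq:strong} is at most
$\frac34\varepsilon+\frac14\varepsilon$. Thus $\rho=\ip{\bar q}{a_l}/\|a_l\|_2$
satisfies $|\rho|\ge\rho^2\ge1-\varepsilon$, as required.

It remains to check the sample size. Theorem~\ref{thm:strong} applies once
\begin{equation}\label{eq:enough}
m\ \ge\ 16C_0C_\star^2\,(1-\theta)^{-2}\kappa^6k^3\lambda_0^{-2},
\end{equation}
and we have
\[
\lambda_0^{-2}\le\sqrt{2k}\,\lambda_0^{-3/2}
\le4\sqrt k\,\min\{(2C_\star\mu)^{-1},k^{3/2}\}.
\]
Now $(2C_\star\mu)^{-1}\le\mu^{-4/3}$ and $\sigma_{\min}\le1\le\kappa$, and both
cubed logarithms in the theorem are at least $\log^32>\frac14$. Hence each of
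\eqref{eq:m1} and \eqref{eq:m2}, with $C=256C_0C_\star^2$, implies
\eqref{eq:enough}.
\end{proof}

\section{Preconditioning (Lemma~\ref{lem:precond})}\label{app:precond}

\begin{proof}
Let $M=A_0A_0^T$ and $\hat M=YY^T/(\theta m)$. Since $y_i=M^{1/2}z_i$, we have
$\hat M=M^{1/2}S_2M^{1/2}$, so
$0\prec(1-\delta)M\preceq\hat M\preceq(1+\delta)M$. Take inverse square roots.
As $|(1\pm\delta)^{-1/2}-1|\le\delta$ for $\delta\le1/10$, this gives
\[
-\delta M^{-1/2}\preceq\hat M^{-1/2}-M^{-1/2}\preceq\delta M^{-1/2}.
\]
Consequently $W=M^{1/2}\hat M^{-1/2}$ satisfies
$\|W-I\|_2\le\delta\|M^{1/2}\|_2\|M^{-1/2}\|_2=\kappa\delta\le0.1$.

Define $H(u_1,\dots,u_4)=S_4(Wu_1,\dots,Wu_4)$. Replacing $Wu_j$ by $u_j$ in one
argument at a time, and using $\|S_4\|\le3.1$, we get
\[
\|H-\E S_4\|\le4\,(1.1)^3\,(3.1)\,\kappa\delta+\delta\le18\kappa\delta .
\]
Finally, $\ip{y_i}{(YY^T)^{-1/2}q}=(\theta m)^{-1/2}\ip{z_i}{Wq}$, so
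$\psi(q)=-H(q,q,q,q)/(4\theta m^2)$. By \eqref{eq:mean}, the identity
\eqref{eq:form} holds with $\Delta=(H-\E S_4)/(3(1-\theta))$.
\end{proof}

\section{Concentration for Moments (Lemma~\ref{lem:moments})}\label{app:moments}

\begin{proof}
With $g\sim\mathcal N(0,1)$, define the absolute constants
$K_0=2\E[(g^4+g^8)e^{g^2/4}]$ and $K=\max\{192,4K_0\}$. Put
\[
L=\theta k/\delta,\qquad R=KL,
\]
and note that $L\ge\theta k\ge\log k\ge\log2>\frac12$. Split $S_d=S'+S''$, where
$S'$ collects the terms with $\|x_i\|_2^2\le R$ and $S''$ collects the others.

\paragraph{Truncation.}
We have $\E e^{\|x_1\|_2^2/4}=(1+(\sqrt2-1)\theta)^{2k-1}\le e^{\theta k}$. For
$r>R$ we have $r^{d/2}\le r^2\le128e^{r/8}\le128e^{r/4-R/8}$. Since
$\|z_i\|_2\le\|x_i\|_2$, these give
$\E\|S''\|\le128\,\theta^{-1}e^{\theta k-R/8}$. Also
$1/(\theta\delta)=kL/(\theta k)^2\le4e^{2L}$. By Markov's inequality,
\begin{equation}\label{eq:large}
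\Prob\big[\|S''-\E S''\|>\delta/2\big]\le\frac{4\,\E\|S''\|}{\delta}
\le2^{11}e^{3L-KL/8}\le2^{11}e^{-21L}\le\tfrac12e^{-9\theta k}.
\end{equation}

\paragraph{One Window.}
Fix $u_1,\dots,u_d\in\Sph$ and let
\[
Z_i=\mathbf 1_{\{\|x_i\|_2^2\le R\}}\prod_{j=1}^d\ip{z_i}{u_j},\qquad
\xi=\max_j|\ip{z_1}{u_j}|,\qquad s=\frac1{4R}.
\]
Then $|Z_1|\le\xi^d$. Moreover $s|Z_1|\le\xi^2/4$, because $R\ge1$ and
$\xi^2\le R$ whenever $Z_1\ne0$. By \eqref{eq:mixture} and the bound
$\nu^{2d}\le\nu^2\le1$,
\[
\E\big[Z_1^2e^{s|Z_1|}\big]\le\E\big[\xi^{2d}e^{\xi^2/4}\big]
\le d\,\theta\,\E\big[g^{2d}e^{g^2/4}\big]\le2K_0\theta .
\]
The inequalities $e^t\le1+t+\frac12t^2e^{|t|}$ and $1+t\le e^t$ now yield
\begin{equation}\label{eq:mgf}
\E e^{\pm s(Z_1-\E Z_1)}\le e^{K_0\theta s^2}.
\end{equation}

\paragraph{Independent Windows.}
Let $N=\lfloor m/(2k-1)\rfloor\ge m/(4k)$, and let
\[
D=\theta\,(S'-\E S')(u_1,\dots,u_d)=\frac1m\sum_{i=1}^m(Z_i-\E Z_1).
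\]
Reading indices modulo $m$, we can write
\[
ND=\frac1m\sum_{i=1}^m\ \sum_{r=0}^{N-1}\big(Z_{i+r(2k-1)}-\E Z_1\big).
\]
The $N$ terms of each inner sum come from disjoint windows, so they are i.i.d.
Convexity of the exponential and \eqref{eq:mgf} give
$\E e^{\pm sND}\le e^{NK_0\theta s^2}$. Since
$s=\delta/(4K\theta k)\le\delta/(8K_0)$, Markov's inequality gives
\begin{equation}\label{eq:fixed}
\Prob\big[|D|>\theta\delta/4\big]\le2e^{-Ns\theta(\delta/4-K_0s)}
\le2e^{-N\delta^2/(32Kk)}\le2e^{-C_1k/(128K)}.
\end{equation}

\paragraph{Net Covering.}
Take a $\frac18$-net of $\Sph$ with at most $17^k$ points. Moving the unit
arguments of a $d$-linear form $G$ to the net, one at a time, changes its value
by at most $\frac d8\|G\|\le\frac12\|G\|$. So $\|G\|$ is at most twice the
maximum of $|G|$ over $d$-tuples of net points. A union bound in
\eqref{eq:fixed} shows that
\[
\Prob\big[\|S'-\E S'\|>\delta/2\big]\le2\cdot17^{4k}e^{-C_1k/(128K)}
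\le\tfrac12e^{-9\theta k}
\]
when $C_1$ is a large enough absolute constant. Adding \eqref{eq:large}
completes the proof.
\end{proof}

\end{document}
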